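# Cost-Induced Finite-Time Resilient Control With Unknown Drift: A Necessary and Sufficient Condition for a Local Smooth Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time reinforcement learning looks for a state penalty $Q$, chosen without knowing the drift, whose Hamilton–Jacobi–Isaacs (HJI) equation has a positive definite $C^1$ solution $V$ with $Q\ge cV^\rho$, $0<\rho<1$. This paper determines when this is possible on a full neighborhood of the equilibrium. The plants are input-constrained and control-affine, with $C^2$ data, known constant-rank input channels, and a drift in an arbitrary family.

A common penalty exists, for some attenuation level, if and only if the adversary is matched and the recursion $S_1=\operatorname{im}B$, $S_{j+1}=\bigcap_A(S_j+AS_j)$, taken over the linearizations $(A,B)$, fills the state space. Necessity holds among all continuous positive definite penalties. Sufficiency is proved with an explicit penalty with exponents $4/3,8/7,16/15,\dots$, and the infimal attenuation level is computed. With $n$ states, $m$ inputs, and a matched adversary, one penalty can therefore serve an open set of drift Jacobians exactly when $n\le 2m$.

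For even, strongly convex $C^1$ penalties and attenuation levels above the infimum, this threshold persists when the inequality is replaced by finite-time convergence of the saddle-point trajectories, with settling time vanishing at the origin. In that class, the exact single-input condition is a flat output common to all linearizations. All results are local.

**Index Terms:** False-data-injection attacks, finite-time stability, Hamilton–Jacobi–Isaacs equation, unknown drift, value-function regularity.

## I. Introduction

A learning controller that must recover from a false-data-injection (FDI) attack by a deadline needs two things from its value function. The function must be smooth, because the policy is computed from the gradient of a critic. It must also satisfy a finite-time or fixed-time Lyapunov inequality [2], [3]. When the drift is unknown, both properties have to come from a running cost that is fixed in advance.

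Vu and Doan [1] pursue this idea for a saturated HJI game. They shape the state penalty $Q$ so that it dominates a fractional power of the value function. The domination is established outside a ball around the origin, so the resulting convergence is practical. They observe that the constants deteriorate as the ball shrinks, and they leave value-function regularity for future work. This raises the question of whether any penalty allows the ball to be removed.

Existing exact results do not answer it. Verification and inverse-optimal designs [4], [5] start from a suitable Lyapunov function, and the associated cost depends on the plant. Gugat, Schuster, and Zuazua [7] obtain exact arrival for linear systems from nonsmooth tracking terms. The closest direct result is due to Weng, Chitour, and Mason [6]. They prove $C^1$ regularity and finite-time convergence for an integrator chain with a convex homogeneous penalty. That penalty is written in Brunovsky coordinates, which depend on the drift, and robustness to model perturbations is listed there as a possible extension. The classical local theory [8], [9] covers nonlinear plants, but its penalties are quadratic to leading order and its convergence is exponential.

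This paper characterizes what must be known about the drift, under Assumption 1 below. It makes three contributions.

First, Theorem 1 gives a necessary and sufficient linear-algebraic condition for one penalty to yield, near the origin and for every drift in a family, a $C^1$ solution with $Q\ge cV^\rho$. The family is arbitrary, and the necessity part assumes no convexity, homogeneity, or differentiability of $Q$. When the condition holds, an explicit penalty gives a continuous saturated feedback with exact recovery after sufficiently small attacks.

Second, Theorems 2 and 3 drop the inequality $Q\ge cV^\rho$ for even, strongly convex $C^1$ penalties, in the matched case above the infimal attenuation level. Each such penalty determines an output matrix. If the settling time is finite and vanishes at the origin, the Rosenbrock determinant of this output must be constant. For one input, this yields an exact characterization.

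Third, Corollary 1 shows that both formulations have the same threshold $n\le 2m$ under unstructured uncertainty. Fully actuated manipulators lie exactly on this boundary.

Several ideas are borrowed. The subspace recursion resembles those for almost invariant and parameter-independent subspaces [11], [12], and the steering argument smooths the impulsive trajectories of [11]. The regularity proof carries the convexity and costate-observability arguments of [10], [6] over to nonlinear dynamics. Theorem 2 is a nonquadratic counterpart of the attraction of cheap-control poles to plant zeros [13].

## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Notation:** The Euclidean norm and its induced norm are written $\|\cdot\|$. Positive definite functions are continuous and vanish only at the origin. The constants $c,C>0$ may change between occurrences and may depend on the plant. Subscripts $x,v,\sigma$ denote partial derivatives. Unless another limit is indicated, $o(\cdot)$ and $O(\cdot)$ refer to $x\to0$.

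Three standard results are used.

**(P1)** [14] Suppose $F\in C^1$, $F(0,0)=0$, and $\dot x=F(x,v)$ has a controllable linearization. Then every small $x_0$ can be steered to $0$ in unit time with $\|x(t)\|+\|v(t)\|\le C\|x_0\|$.

**(P2)** [15] Let $F,\ell\in C^1$, let the control set be compact, and let $(x,v)$ minimize $\int_0^\infty\ell\,dt$ with finite cost, with $x$ in the interior of the state domain. Then there are $\eta_0\ge0$ and an absolutely continuous $\eta$, not both zero, such that $\dot\eta=-F_x^\top\eta-\eta_0\ell_x$ and $v(t)$ minimizes $\eta_0\ell+\eta^\top F$ almost everywhere.

**(P3)** [16] Every origin-symmetric convex body $K\subset\mathbb R^n$ satisfies $\mathcal E\subset K\subset\sqrt n\,\mathcal E$ for some centered ellipsoid $\mathcal E$.

### B. Problem Formulation

The plant is

$$\dot x=f(x)+g(x)u+k(x)w,\qquad x\in\mathbb R^n,\quad u\in(-\lambda,\lambda)^m. \tag{1}$$

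The signal $w$ collects attacks and disturbances. Up to constant weights, the model of [1] has $k=[\,g\ \ I_n\,]$.

**Assumption 1.** The known maps $g,k$ are $C^2$ near the origin, $B=g(0)$ has rank $m\ge1$, and $[\,g\ \ k\,]$ has constant rank near the origin. The drift belongs to a nonempty family $\mathcal F$ of vector fields that are $C^2$ near the origin and vanish there. Write $A_f=Df(0)$.

The running cost is $Q(x)+U(u)-\gamma^2\|w\|^2$, where $Q$ is positive definite and $\gamma>0$. For $R=\operatorname{diag}(R_1,\dots,R_m)\succ0$, the input penalty [17] is

$$U(u)=2\sum_{i=1}^m\int_0^{u_i}\lambda R_i\tanh^{-1}(y/\lambda)\,dy\ \ge\ u^\top Ru .$$

Set

$$\Phi(\sigma)=\max_u[-\sigma^\top u-U(u)]=2\lambda^2\sum_iR_i\ln\cosh\frac{\sigma_i}{2\lambda R_i}.$$

The HJI equation is

$$Q+\nabla V^\top f-\Phi(g^\top\nabla V)+\frac{1}{4\gamma^2}\|k^\top\nabla V\|^2=0, \tag{2}$$

and its saddle policies are

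$$u^*=-\lambda\tanh\Big(\frac{R^{-1}g^\top\nabla V}{2\lambda}\Big),\qquad w^*=\frac{k^\top\nabla V}{2\gamma^2}.$$

Completing the square shows that, under $u^*$ and any $w$,

$$\dot V\le-Q-U(u^*)+\gamma^2\|w\|^2. \tag{3}$$

**Definition 1.** A *smooth critic* is a positive definite $C^1$ solution of (2) on a neighborhood of the origin. It is *certified* if, for some $c>0$ and $\rho\in(0,1)$,

$$Q\ge cV^\rho\quad\text{near the origin}. \tag{4}$$

**Definition 2.** The *nominal loop* is (1) with $(u,w)=(u^*,0)$. The *saddle loop* is (1) with $(u,w)=(u^*,w^*)$. A loop *settles* if its origin is Lyapunov stable and every solution from a small state $x$ vanishes for $t\ge T(x)$, where $T(x)\to0$ as $x\to0$.

The problem is to find one $Q$ for which every $f\in\mathcal F$ has a certified smooth critic. The critic, its neighborhood, and the constants may depend on $f$.

**Lemma 1 (Exact recovery).** Let $V$ be a certified smooth critic. For small $\bar V>0$, the local sublevel set $\Omega=\{V\le\bar V\}$ is compact. It is invariant under $u^*$ for every measurable $w$ with $\gamma^2\|w\|^2\le c\bar V^\rho$. If $x(t_0)\in\Omega$ and $w=0$ after $t_0$, then

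$$x(t)=0\quad\text{for }\ t\ge t_0+\frac{V(x(t_0))^{1-\rho}}{c(1-\rho)} .$$

In particular, the nominal loop settles.

*Proof.* Take a closed ball on which (2) and (4) hold, and choose $\bar V$ below the minimum of $V$ on its boundary. In this ball, (3) gives $\dot V\le-cV^\rho+\gamma^2\|w\|^2$. Invariance and the time bound follow by integration. ∎

**Remark 1.** On $\Omega$, every power $V^\theta$ with $\theta>1$ is bounded by a multiple of $V^\rho$. Thus (4) is the two-power domination used in [1], with the excluded ball removed. The recovery time is uniformly bounded over $\Omega$.

For a fixed drift, write $A=A_f$ and $\mathcal R(x,v)=f(x)+g(x)v-Ax-Bv$. Near $x=0$, one has $\|\mathcal R\|\le C\|x\|(\|x\|+\|v\|)$.

**Lemma 2 (Short transfers).** Suppose a solution of $\dot x=f+gv$ stays in a fixed small ball and has $x(T)=0$, where $T\le1$. Then

$$\sup_{[0,T]}\|x\|^2+\int_0^T\|\mathcal R\|\,dt\le CT\int_0^T\|v\|^2dt .$$

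*Proof.* Gronwall's inequality, applied backward from $T$, gives $\sup\|x\|\le C\int\|v\|$. Both terms are therefore at most $C(\int\|v\|)^2$. Apply Cauchy–Schwarz. ∎

The answer to the problem involves two objects. First, call the adversary *matched* if $\operatorname{im}k(0)\subset\operatorname{im}B$. Assumption 1 then gives $k=gE$ near the origin with $E\in C^2$. Define

$$\gamma_*=\|R^{1/2}E(0)\| .$$

The case $k=0$ is included. Second, define

$$S_1=\operatorname{im}B,\qquad S_{j+1}=\bigcap_{f\in\mathcal F}\,(S_j+A_fS_j)\quad(j\ge1), \tag{5}$$

with $S_j=\{0\}$ for $j\le0$. These subspaces increase and reach their limit $S_\infty$ in at most $n$ steps.

## III. Construction of the Penalty and the Smooth Critic

Throughout this section the adversary is matched and $\gamma>\gamma_*$.

### A. Local Solution of the HJI Equation

Set $\Psi(x,\sigma)=\Phi(\sigma)-\|E(x)^\top\sigma\|^2/(4\gamma^2)$. Its Hessian in $\sigma$ at the origin is

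$$\tfrac12\big(R^{-1}-\gamma^{-2}E(0)E(0)^\top\big)\succ0 .$$

For a small $\sigma_0>0$, define

$$L(x,v)=\max_{\|\sigma\|\le\sigma_0}[-\sigma^\top v-\Psi(x,\sigma)],\qquad \ell=Q+L,\qquad F=f+gv .$$

By the implicit function theorem, $L$ is $C^2$ near the origin, with $L(x,0)=0$, $L_v(x,0)=0$, and $L_{vv}(0,0)\succ0$. Consequently,

$$c\|v\|^2\le L\le C\|v\|^2,\qquad \|L_x\|+\|L_v\|\le C\|v\|$$

on a small set $\mathcal N=\{\|x\|\le\delta,\ \|v\|\le\delta\}$.

For small $(x,\sigma)$, the minimum of $L+\sigma^\top v$ over $\|v\|\le\delta$ equals $-\Psi(x,\sigma)$. It is attained only at $v=-\Psi_\sigma$. Every smooth critic has $\nabla V(0)=0$, so near the origin (2) is equivalent to

$$\min_{\|v\|\le\delta}\,[\ell(x,v)+\nabla V^\top F(x,v)]=0. \tag{6}$$

The minimizer is $v=u^*+Ew^*$. Hence the saddle loop has the form $\dot x=F(x,v)$ and satisfies $\dot V=-\ell$.

Call a solution pair $(x,v)$ of $\dot x=F$ with values in $\mathcal N$ a *process*. Let $W(x_0)$ be the infimum of $\int_0^\infty\ell\,dt$ over processes starting at $x_0$.

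**Lemma 3 (Regularity and free-endpoint optimality).** Suppose $(A,B)$ is controllable and $Q$ is $C^1$ and strongly convex near the origin. Then, near the origin, $W$ is the unique smooth critic, and the saddle-loop solutions are the optimal processes. Moreover, if the optimal process from $x_0$ has $x(T)=0$, then

$$W(x_0)\le\int_0^T\ell(\tilde x,\tilde v)\,dt \tag{7}$$

for every process $(\tilde x,\tilde v)$ on $[0,T]$ starting at $x_0$, whatever its endpoint.

*Proof.* Since $L_{xx}(0,0)$ and $L_{xv}(0,0)$ vanish, $\delta$ can be reduced so that $\ell$ is jointly strongly convex on $\mathcal N$.

*Step 1: Existence.* By (P1),

$$W(x_0)\le\max_{\|y\|\le C\|x_0\|}Q(y)+C\|x_0\|^2. \tag{8}$$

A minimizing sequence has a subsequence whose controls converge weak-* and whose states converge locally uniformly. The dynamics are affine in $v$ and $\ell$ is convex, so the limit is optimal.

Speeds are bounded on $\mathcal N$ and $Q\ge c\|x\|^2$. Hence every process satisfies $\|x(t)\|^3\le C\int_t^\infty\ell$. It follows that $W>0$ away from the origin and that optimal states tend to zero. Also, $\sup\|x\|+\|v\|_{L^2}\to0$ along optimal processes as $x_0\to0$. In particular, the state constraint is inactive.

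*Step 2: The costate is small.* Let $(x,v)$ be optimal, with $x_0$ small, and let $I=[t,t+1]$. Every solution of $\dot\psi=-F_x^\top\psi+b$ satisfies

$$\|\psi(t)\|\le C\int_{I\cap\{\|v\|<\delta\}}\|g^\top\psi\|+C\int_I\|b\| . \tag{9}$$

Indeed, if $F_x=A$, $g=B$, $b=0$, and the first integral is over all of $I$, this is observability of $(B^\top,-A^\top)$. By Step 1, the quantities $\|F_x-A\|_{L^1(I)}$, $\sup\|g-B\|$, and the measure of $\{\|v\|=\delta\}$ are small, uniformly in $t$. Variation of constants bounds the resulting errors by $o(1)\|\psi(t)\|+C\int_I\|b\|$, which proves (9).

Take multipliers from (P2). Where $\|v\|<\delta$, one has $g^\top\eta=-\eta_0L_v$. Therefore (9) gives

$$\|\eta(t)\|\le C\eta_0\int_I\big(\|v\|+\|\nabla Q(x)\|\big).$$

Thus $\eta_0\ne0$, and it can be normalized to $1$. Since $\nabla Q(0)=0$, it follows that $\sup\|\eta\|\to0$ as $x_0\to0$. The minimizing control is then $v=-\Psi_\sigma(x,g^\top\eta)$. It is continuous and interior, and $L_v+g^\top\eta=0$.

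*Step 3: Comparison.* For another process, put $\Delta=(\tilde x-x,\tilde v-v)$. The adjoint equation and Taylor's formula for $F$ give

$$\frac{d}{dt}\,\eta^\top(\tilde x-x)=-\nabla\ell(x,v)^\top\Delta+O(\|\eta\|\,\|\Delta\|^2).$$

Strong convexity of $\ell$ absorbs the last term because $\eta$ is small. Hence

$$\int_0^T[\ell(\tilde x,\tilde v)-\ell(x,v)]\,dt+\Big[\eta^\top(\tilde x-x)\Big]_0^T\ge c\int_0^T\|\Delta\|^2dt. \tag{10}$$

*Step 4: Differentiability.* Apply (10) to two optimal processes and let $T\to\infty$:

$$W(\tilde x_0)-W(x_0)-\eta(0)^\top(\tilde x_0-x_0)\ge c\int_0^\infty\|\Delta\|^2dt. \tag{11}$$

Adding the inequality with the roles exchanged gives $\int\|\Delta\|^2\le C\|\tilde x_0-x_0\|$. So optimal processes are unique. Furthermore, as $\tilde x_0\to x_0$, one has $\tilde v\to v$ in $L^2$ and $\tilde x\to x$ uniformly on $[0,1]$.

For $\psi=\tilde\eta-\eta$ and $t=0$, both integrals in (9) then tend to zero. Thus $\eta(0)$ is a single-valued continuous function of $x_0$. By (11),

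$$\eta(0)^\top(\tilde x_0-x_0)\le W(\tilde x_0)-W(x_0)\le\tilde\eta(0)^\top(\tilde x_0-x_0).$$

Hence $W\in C^1$. Tails of optimal processes are optimal, so $\eta(t)=\nabla W(x(t))$. Differentiating $W(x(t))=\int_t^\infty\ell$ proves (6).

*Step 5: Uniqueness and (7).* Let $V$ be any smooth critic. Integrating (6) along an optimal process gives $V\le W$. Any saddle-loop solution for $V$ stays in a small sublevel set and costs at most $V(x_0)$. Thus $V=W$, and that solution is optimal.

Finally, $x(T)=0$ implies $\eta(T)=\nabla W(0)=0$. Both boundary terms in (10) then vanish, which proves (7). ∎

### B. One Penalty for the Whole Family

Suppose $S_\nu=\mathbb R^n$. Let $\Pi_j$ be the orthogonal projection onto $S_j\cap S_{j-1}^\perp$, and define

$$Q(x)=\sum_{j=1}^{\nu}\|\Pi_jx\|^{p_j},\qquad p_j=\frac1{1-a_j},\qquad a_j=2^{-j-1}. \tag{12}$$

The exponents $4/3,8/7,16/15,\dots$ lie in $(1,2)$. Hence $Q$ is even, $C^1$, and strongly convex on the unit ball.

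The recursion (5) does not imply $A_fS_j\subset S_{j+1}$. A component at a low level can therefore feed directly into the most heavily penalized one. The next proof limits this effect by giving each level its own time scale.

**Proposition 1.** With the penalty (12), every $f\in\mathcal F$ has a smooth critic satisfying $V\le CQ^{1+a_\nu}$ near the origin.

*Proof.* By induction, each $S_j$ lies in the reachable subspace of $(A,B)$. So the pair is controllable, Lemma 3 applies, and it suffices to bound $W$.

*Step 1: A polynomial identity.* Every $y\in S_j$ has a representation

$$y=(sI-A)X(s)-BY(s), \tag{13}$$

where $X(s)=\sum_{i\ge0}X_is^i$ has $X_i\in S_{j-1-i}$, and $Y$ is a vector polynomial of degree at most $j-1$.

For $j=1$, take $X=0$. For $y\in S_{j+1}$, write $y=y'+Ay''$ with $y',y''\in S_j$, and let $(X',Y')$ and $(X'',Y'')$ represent these two vectors. Since $Ay''=sy''-(sI-A)y''$, the pair

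$$X=X'+sX''-y'',\qquad Y=Y'+sY''$$

has the required properties. Making these choices on a basis and extending linearly bounds all coefficients by $C\|y\|$.

*Step 2: A reference motion.* Let $\varepsilon=Q(x_0)>0$ be small. For $0\le j\le\nu$, put

$$r_j=\varepsilon^{1-a_j},\qquad\tau_j=\varepsilon^{a_j}.$$

Then $r_0=\sqrt\varepsilon$, the $r_j$ decrease, and the $\tau_j$ increase. The component $y_j=\Pi_jx_0$ has norm at most $r_j$. Since $i+1\le2^i$,

$$r_j\tau_j=\varepsilon,\qquad r_j\tau_j^{-i}\le r_{j-i}\quad(0\le i\le j). \tag{14}$$

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and set $\chi_j(t)=\chi(t/\tau_j)$. Let $(X^j,Y^j)$ represent $y_j$ in (13). With $D=d/dt$, define

$$\bar x=\sum_{j=1}^\nu\big[\chi_jy_j-X^j(D)\dot\chi_j\big],\qquad\bar v=-\sum_{j=1}^\nu Y^j(D)\dot\chi_j .$$

Then $\bar x(0)=x_0$ and $\bar x(\tau_\nu)=0$. By (13),

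$$\dot{\bar x}-A\bar x-B\bar v=-\sum_j\chi_jAy_j. \tag{15}$$

The term of $\bar x$ containing $\chi_j^{(i)}$ lies in $S_{j-i}$ and has norm at most $Cr_j\tau_j^{-i}\le Cr_{j-i}$. The control contains at most $j$ derivatives of $\chi_j$. Therefore

$$\|\Pi_l\bar x\|\le Cr_l\quad(1\le l\le\nu),\qquad\|\bar v\|\le C\sqrt\varepsilon .$$

*Step 3: The nonlinear plant.* By (14), the right side of (15) has $L^1$ norm at most $C\varepsilon$. Also $\|\mathcal R(\bar x,\bar v)\|\le C\varepsilon$. By Gronwall's inequality, the true response to $\bar v$ stays within $C\varepsilon\le Cr_\nu$ of $\bar x$.

Since $r_l^{p_l}=\varepsilon$, its running cost on $[0,\tau_\nu]$ is at most $C\varepsilon$. Its terminal state has norm at most $C\varepsilon$. Applying (8) to that state gives

$$W(x_0)\le C\varepsilon\tau_\nu+C\varepsilon^{p_\nu}\le C\varepsilon^{1+a_\nu},$$

because $p_\nu\ge1+a_\nu$. ∎

## IV. Stability Analysis

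### A. Two Obstructions Valid for Every Penalty

In this subsection $Q$ is any positive definite function and $\gamma>0$ is arbitrary.

**Lemma 4 (Matching).** If the nominal loop of a smooth critic settles, then the adversary is matched and $\gamma\ge\gamma_*$.

*Proof.* Lemma 2 and (3), applied to the nominal loop, give $\|x\|^2\le CT(x)V(x)$. Hence $\|x\|^2=o(V(x))$.

Start at the origin, and apply $u^*$ and a constant input $w=\epsilon w_0$ on $[0,1]$. By (3),

$$V(x(t))+\int_0^tU(u^*)\le\gamma^2\epsilon^2\|w_0\|^2 .$$

Thus $\sup\|x\|=o(\epsilon)$ as $\epsilon\to0$. Put $\bar u=\epsilon^{-1}\int_0^1u^*dt$. Integration of (1) and Jensen's inequality give

$$B\bar u+k(0)w_0=o(1),\qquad\bar u^\top R\bar u\le\gamma^2\|w_0\|^2 .$$

Passing to a convergent subsequence shows that $k(0)w_0\in\operatorname{im}B$ for every $w_0$. The limit of $\bar u$ is then $-E(0)w_0$, so $\gamma_*\le\gamma$. ∎

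By finite dimensionality, there are finitely many drifts $f_1,\dots,f_N\in\mathcal F$, with Jacobians $A_i$, such that

$$S_\infty=\bigcap_{i=1}^N(S_\infty+A_iS_\infty). \tag{16}$$

Write $d(x)=\operatorname{dist}(x,S_\infty)$.

**Lemma 5 (Lower bound on the cost).** Let $p\ge1$. Suppose that, from every small $x$, each plant $f_i$ with $w=0$ has a trajectory that stays in a fixed small ball, is at the origin at time $T_i(x)$, and satisfies $\int(Q+U)\,dt\le V_i(x)$. Assume

$$T_i\to0,\qquad V_i\to0,\qquad T_i^{p-1}V_i=o(Q).$$

Then, near the origin,

$$d(x)^p\le C\max_iT_i(x)^{p-1}V_i(x). \tag{17}$$

*Proof.* Let $P_i$ be the orthogonal projection onto $(S_\infty+A_iS_\infty)^\perp$. Then $P_iB=0$ and $\|P_iA_iy\|\le Cd(y)$. By (16), also $d(y)\le C\max_i\|P_iy\|$.

Let $y_i$ be the given trajectory from $x$. Integrating $P_i\dot y_i$ and using Lemma 2 gives

$$d(x)\le C\max_i\Big(\int_0^{T_i}d(y_i)\,dt+T_iV_i\Big), \tag{18}$$

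where $T_i$ and $V_i$ are evaluated at $x$.

Let $\mathcal B$ be the closure of the fixed ball. For $\Lambda\ge1$, define

$$M_\Lambda=\max_{y\in\mathcal B}\,[d(y)^p-\Lambda Q(y)]\ge0 .$$

Then $\int_0^{T_i}d(y_i)^p\,dt\le T_iM_\Lambda+\Lambda V_i$. Hölder's inequality and (18) yield

$$d(x)^p\le C\max_i\big(T_i^pM_\Lambda+\Lambda T_i^{p-1}V_i\big). \tag{19}$$

Neither the constant nor the neighborhood in (19) depends on $\Lambda$.

Suppose $M_\Lambda>0$ for every $\Lambda$, and choose maximizers $x_\Lambda$. They satisfy $d(x_\Lambda)>0$ and $Q(x_\Lambda)\le C/\Lambda$, so $x_\Lambda\to0$ as $\Lambda\to\infty$. At these points, (19) and the hypotheses give

$$d(x_\Lambda)^p\le o(1)\,[M_\Lambda+\Lambda Q(x_\Lambda)]=o(1)\,d(x_\Lambda)^p,$$

a contradiction. Hence $M_\Lambda=0$ for some $\Lambda$, and (19) becomes (17). ∎

### B. The Necessary and Sufficient Condition

**Theorem 1 (Existence of a common penalty).** Under Assumption 1, the following statements are equivalent.

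1. The adversary is matched and $S_\infty=\mathbb R^n$.
2. There are a positive definite $Q$ and $\gamma>0$ such that every $f\in\mathcal F$ has a certified smooth critic.
3. There are a positive definite $Q$ and $\gamma>0$ such that every $f\in\mathcal F$ has a smooth critic $V_f$ whose nominal loop settles, with $V_f=O(Q)$ and $V_f=O(\|x\|^{\beta_f})$ for some $\beta_f>1$.

If statement 1 holds and $S_\nu=\mathbb R^n$, the penalty (12) realizes statements 2 and 3 for every $\gamma>\gamma_*$, with $\rho=(1+2^{-\nu-1})^{-1}$. Both loops then settle. No penalty realizes either statement for $\gamma<\gamma_*$.

*Proof.* Assume statement 1 and take $\gamma>\gamma_*$. Proposition 1 gives (4) with the stated $\rho$, together with $V_f=O(Q)=O(\|x\|^{p_\nu})$. The nominal loop settles by Lemma 1. The saddle loop settles because $\dot V_f=-\ell\le-cV_f^\rho$. Thus statements 2 and 3 hold.

Conversely, under statement 2 or 3 the nominal loops settle. Lemma 4 gives matching and $\gamma\ge\gamma_*$. By (3), the nominal loops of $f_1,\dots,f_N$ supply the trajectories required in Lemma 5, with $V_i=V_{f_i}$.

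Under statement 2, $V_i=o(Q)$, so Lemma 5 applies with $p=1$. Since $\nabla V_i(0)=0$, it gives $d(x)=o(\|x\|)$.

Under statement 3, take $p=\min_i\beta_{f_i}>1$. Then $T_i^{p-1}V_i=o(Q)$, and (17) gives $d(x)^p=o(\|x\|^p)$.

In both cases $S_\infty=\mathbb R^n$, because $d(x)=\|x\|$ on $S_\infty^\perp$. ∎

**Remark 2.** Lemma 5 uses no differentiability, and for $p=1$ its conclusion improves. Inequality (17) gives $d=o(Q)$, and Lemma 2 confines the trajectories to shrinking balls. Substitution into (18) then gives $d=o(\max_iV_i)$. If $S_\infty\ne\mathbb R^n$, some $V_i$ therefore fails to be Lipschitz at the origin. Its gradient cannot be approximated there with bounded error by a finite $C^1$ critic basis.

## V. Convex Penalties Without a Certificate

Theorem 1 assumes a pointwise comparison between $V$ and $Q$. This section removes that comparison for a natural class of penalties. Call a positive definite $Q$ *regular* if it is even, $C^1$, and strongly convex near the origin. Assumption 1 remains in force.

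**Theorem 2 (The output determined by a penalty).** Let the adversary be matched and $\gamma>\gamma_*$. For each regular $Q$ there is a matrix $G\in\mathbb R^{m\times n}$ with orthonormal rows, depending only on $Q$ and $m$, with the following property. If a drift with Jacobian $A$ has a smooth critic whose saddle loop settles, then $(A,B)$ is controllable and

$$\mathcal D(s;A,G)=\det\begin{bmatrix}A-sI&B\\ G&0\end{bmatrix} \tag{20}$$

is independent of $s$.

*Proof.* *Step 1: Choice of $G$.* For small $\varepsilon$, apply (P3) to the local sublevel set $K=\{Q\le\varepsilon\}$. Let the ellipsoid $\mathcal E$ have orthonormal axes $\xi_1,\dots,\xi_n$ and semiaxes $r_1\le\dots\le r_n$. Since $Q\ge c\|x\|^2$ and $Q=o(\|x\|)$,

$$r_n\le C\sqrt\varepsilon,\qquad\varepsilon=o(r_1)\quad\text{as }\varepsilon\to0. \tag{21}$$

Convexity gives $x/(1+Q(x)/\varepsilon)\in K$. Hence

$$|\xi_i^\top x|\le\sqrt n\,r_i\,(1+Q(x)/\varepsilon). \tag{22}$$

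Let $G_\varepsilon$ have rows $\xi_1^\top,\dots,\xi_m^\top$. Fix a sequence $\varepsilon\to0$ along which $G_\varepsilon$ converges, and call the limit $G$.

*Step 2: Controllability.* Along the saddle loop, $\int\|v\|^2\le CV(x_0)$. With $T=T(x_0)$, Lemma 2 gives

$$\int_0^T\|\mathcal R\|\,dt\le CTV(x_0). \tag{23}$$

Suppose $\omega^\top A=\zeta\omega^\top$ and $\omega^\top B=0$, where $\omega,\zeta$ may be complex. Integrating the derivative of $e^{-\zeta t}\omega^\top x$ gives $|\omega^\top x_0|\le CTV(x_0)=o(\|x_0\|)$. Thus $\omega=0$. By the Hautus test, $(A,B)$ is controllable, so Lemma 3 applies.

*Step 3: A test state.* Suppose (20) is nonconstant. Choose a complex root $\zeta$ and a real number $\mu$ that is not a root. By Hurwitz's theorem, $\mathcal D(\cdot\,;A,G_\varepsilon)$ has roots $\zeta_\varepsilon\to\zeta$. Hence there is a nonzero complex pair $(\omega,\theta)$, depending on $\varepsilon$, such that

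$$\omega^\top(A-\zeta_\varepsilon I)=\theta^\top G_\varepsilon,\qquad\omega^\top B=0. \tag{24}$$

The Hautus test at $\zeta$ gives $\|\omega\|\le C\|\theta\|$, so $\theta\neq0$. Choose $j\le m$ maximizing $|\theta_j|r_j$, and denote this maximum by $\Theta>0$.

For a small constant $\kappa>0$, solve

$$(A-\mu I)x_0+Bv_0=0,\qquad G_\varepsilon x_0=\kappa r_je_j ,$$

where $e_j$ is the $j$th coordinate vector. The coefficient matrices converge to an invertible matrix, so $\|x_0\|+\|v_0\|\le C\kappa r_j$. By (24), $(\mu-\zeta_\varepsilon)\omega^\top x_0=\kappa\theta_jr_j$. Therefore

$$|\omega^\top x_0|\ge c\kappa\Theta. \tag{25}$$

*Step 4: The test state has low cost.* Apply $\tilde v=e^{\mu t}v_0$ from $x_0$. On $[0,1]$, the response is

$$\tilde x=e^{\mu t}x_0+O(r_j^2)=e^{\mu t}x_0+o(r_1),$$

by (21). The coordinates $\xi_i^\top x_0$ vanish for $i\le m$, $i\ne j$. For the remaining indices, they are bounded by $C\kappa r_j\le C\kappa r_i$.

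Fix $\kappa$ small enough that $\tilde x(t)\in\mathcal E\subset K$ for all small $\varepsilon$ in the sequence. Then $\ell(\tilde x,\tilde v)\le C\varepsilon$. The free-endpoint inequality (7) gives

$$V(x_0)\le CT\varepsilon,\qquad T=T(x_0)\to0. \tag{26}$$

*Step 5: Contradiction.* Along the optimal trajectory, (24) gives

$$\frac d{dt}\big(e^{-\zeta_\varepsilon t}\omega^\top x\big)=e^{-\zeta_\varepsilon t}\big(\theta^\top G_\varepsilon x+\omega^\top\mathcal R\big).$$

Integrate over $[0,T]$ and use (22) and (23):

$$|\omega^\top x_0|\le C\Theta\Big(T+\frac{V(x_0)}\varepsilon\Big)+C\|\omega\|\,TV(x_0).$$

By (21), $\|\omega\|\varepsilon\le C\|\theta\|r_1\le C\Theta$. With (26), the right side is at most $CT\Theta$. This contradicts (25) as $T\to0$. ∎

For one input, the necessary condition is also sufficient.

**Theorem 3 (Single-input characterization).** Let $m=1$, let the adversary be matched, and let $\gamma>\gamma_*$. A regular penalty giving every $f\in\mathcal F$ a smooth critic with a settling saddle loop exists if and only if the linearizations share a flat output. That is, there must be one $\xi\in\mathbb R^n$ such that, for all $f\in\mathcal F$,

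$$\xi^\top A_f^{\,i}B=0\quad(0\le i\le n-2),\qquad\xi^\top A_f^{\,n-1}B\ne0. \tag{27}$$

In that case $Q(x)=\|x\|^2+|\xi^\top x|^{4/3}$ is such a penalty.

*Proof.* For necessity, take $\xi^\top=G$ from Theorem 2. The determinant (20) equals $\pm\det(sI-A)\,\xi^\top(sI-A)^{-1}B$. It is constant, and controllability makes it nonzero. Expansion at $s=\infty$ gives (27).

For sufficiency, (27) implies controllability, so Lemma 3 supplies the smooth critic $W$. It also implies that $z_j=\xi^\top A^{n-j}x$, $1\le j\le n$, are coordinates. For a small nonzero initial state, put

$$h=\max_j|z_j(0)|^{1/(2n+j)},\qquad\hat z_j(t)=h^{-2n-j}z_j(ht),\qquad\hat v(t)=h^{-2n}v(ht).$$

With $b=\xi^\top A^{n-1}B$, the rescaled dynamics are

$$\dot{\hat z}_1=b\hat v,\qquad\dot{\hat z}_j=\hat z_{j-1}\quad(j\ge2), \tag{28}$$

up to errors bounded by $Ch\|\hat z\|(1+\|\hat z\|+|\hat v|)$. Thus the true trajectories approach those of (28) on $[0,1]$ as $h\to0$, uniformly for $\hat v$ bounded in $L^2$. The cost over $[0,h]$ is comparable to

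$$h^{4n+1}\int_0^1\big(|\hat z_n|^{4/3}+\hat v^2+h^2\|\hat z\|^2\big)dt .$$

A bounded control that steers (28) to zero in unit time costs at most $Ch^{4n+1}$. It leaves the true plant at a state whose scale is at most $h/2$. Repetition gives $W(x_0)\le Ch^{4n+1}$.

On the other hand, for (28) with $\max_j|\hat z_j(0)|=1$, the integral of $|\hat z_n|^{4/3}+\hat v^2$ has a positive lower bound. Otherwise a limit would have $\hat v=0$ and $\hat z_n\equiv0$, forcing $\hat z(0)=0$. The bound passes to the true plant: it is immediate if $\|\hat v\|_{L^2}\ge1$, and it follows from the uniform approximation otherwise.

Every process therefore pays at least $ch^{4n+1}$ on $[0,h]$. Along the optimal process,

$$W(x(h))\le(1-c)W(x_0),\qquad h\le CW(x_0)^{1/(4n+1)} .$$

Iterating and summing the geometric series of times gives $T(x_0)\le CW(x_0)^{1/(4n+1)}$. ∎

**Corollary 1 (The threshold $n=2m$).** Let the adversary be matched and $\gamma>\gamma_*$.

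(a) Suppose $n\le2m$, and let $\Pi$ be the orthogonal projection onto $\operatorname{im}B$. The regular penalty

$$Q(x)=\|\Pi x\|^{4/3}+\|x-\Pi x\|^{8/7}$$

gives a certified smooth critic, with both loops settling, for every $C^2$ drift with $f(0)=0$ and $\operatorname{rank}[\,B\ \ A_fB\,]=n$. These Jacobians form an open dense set.

(b) Suppose $n>2m$, and suppose $\{A_f:f\in\mathcal F\}$ lies in no proper algebraic subset of $\mathbb R^{n\times n}$, as is the case if it has positive measure. Then no positive definite penalty gives certified smooth critics for all of $\mathcal F$. Moreover, no regular penalty gives smooth critics with settling saddle loops for all of $\mathcal F$.

*Proof.* In (a), $S_2=\mathbb R^n$, so Theorem 1 applies. The rank condition is generic because $AB$ can be any $n\times m$ matrix.

For (b), let $y\notin\operatorname{im}B$. If $y\in S_2$, every $A_f$ satisfies $\operatorname{rank}[\,B\ \ A_fB\ \ y\,]\le2m$. This is a proper algebraic condition because $n\ge2m+1$, so it contradicts the hypothesis. Hence $S_\infty=S_1\ne\mathbb R^n$, and Theorem 1 gives the first claim.

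For the second claim, constancy of (20) is an algebraic condition on $A$. By Theorem 2, it remains to show that this condition is proper. Let the columns of $J$ be a basis of $\ker G$, and let $Z\in\mathbb R^{(n-m)\times n}$ have kernel $\operatorname{im}B$. Block row and column operations show that (20) is a fixed nonzero multiple of $\det(ZAJ-sZJ)$.

Since $\dim\ker G=n-m>m$, there is $y$ with $ZJy\ne0$. The matrix $ZAJ$ can be prescribed arbitrarily. Choose it invertible, with $ZAJy=ZJy$. The determinant is then nonzero at $s=0$ and zero at $s=1$. ∎

## VI. Case Studies

### A. The Two-Link Manipulator

For the manipulator of [1], $x=(q,\dot q)$, $n=4$, $m=2$, and $\operatorname{rank}[\,B\ \ AB\,]=4$. If the adversary acts through the joint torques and $\gamma>\gamma_*$, Corollary 1(a) gives the penalty

$$Q=\|\dot q\|^{4/3}+\|q\|^{8/7}.$$

For any $C^2$ gravity and friction terms that preserve the equilibrium, the critic is $C^1$ near the origin. There it satisfies

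$$\dot V\le-cV^{8/9}+\gamma^2\|w\|^2 .$$

For the FDI channel alone, with cost $-\gamma_a^2a^\top\mathbf Ta$, the attenuation condition is $\gamma_a^2\mathbf T\succ R$. The values in [1] satisfy it, since $3.2>0.06$.

Two features of the design in [1] prevent this exact conclusion. If the disturbance may enter every state equation, Lemma 4 excludes a smooth critic with a settling nominal loop, whatever the penalty.

If the adversary is matched, the penalty of [1], whose leading term is $\|x\|^{1.4}$, is regular and has asymptotically round sublevel sets. Balls can then serve as the ellipsoids in Theorem 2, with any choice of axes. Taking the rows of $G$ to span $\operatorname{im}B$ gives a determinant (20) of degree $n-m=2$, so the saddle loop does not settle. Both observations concern exact convergence, which [1] does not claim.

### B. Structured Uncertainty

Let $k=0$ and $B=e_1$. Suppose every $A_f$ is upper Hessenberg with nonzero subdiagonal, as for strict-feedback systems. Then $S_j=\operatorname{span}(e_1,\dots,e_j)$. The penalty $\sum_j|x_j|^{p_j}$ serves the whole family in every dimension.

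A single uncertain entry outside this pattern can destroy the conclusion. Consider

$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2+\vartheta x_1 ,$$

where $\vartheta$ takes two distinct values, however close. Each plant separately admits a certified smooth critic. For the pair, $S_2=S_1$, and the flat outputs $x_3-\vartheta x_2$ are not proportional. Theorems 1 and 3 exclude a common penalty in their respective senses.

Finally, append the equation $\dot x_4=x_3-\vartheta x_2$. One still has $S_2=S_1$, but $x_4$ is now a common flat output. The penalty $\|x\|^2+|x_4|^{4/3}$ makes both optimal loops settle, although no penalty gives both plants certified smooth critics. Theorems 1 and 3 therefore characterize different properties.

## VII. Conclusion

For $C^2$ control-affine plants with known constant-rank channels, one state penalty can induce local $C^1$ critics satisfying $Q\ge cV^\rho$ for a whole family of drifts exactly when the adversary is matched and the recursion (5) fills the state space. Unstructured uncertainty permits this only when $n\le2m$. For even, strongly convex $C^1$ penalties and $\gamma>\gamma_*$, the same threshold governs settling of the saddle loop itself.

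The results concern the ideal local solution that a learning law would approximate, and its neighborhood may depend on the drift. They leave open the critical level $\gamma=\gamma_*$, an exact multi-input version of Theorem 3, and settling without a certificate under nonconvex penalties.
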